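# A Short Analysis of Three Convex Relaxations for MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) estimation in a pairwise discrete random field is often approached through convex relaxation. Kumar, Kolmogorov and Torr compared three relaxations: (i) the linear program LP-S; (ii) the quadratic program QP-RL; and (iii) the second order cone program SOCP-MS. Their main result is that QP-RL and SOCP-MS are equivalent, and that LP-S strictly dominates both.

We give a short proof of this result for arbitrary graphs, finite label sets and real potentials. It uses one quantity, the slack of a cone constraint. At a feasible point of LP-S each slack is a variance, and the objective of QP-RL differs from the linear objective by a weighted sum of slacks. We also treat the extensions to trees and even cycles. We prove the tree result when different forests share no matrix entries belonging to non-neighbouring variables, and show that it can fail otherwise. We prove the cycle result for non-negative distances and even cycles with weights of one sign, provided the cycles are vertex-disjoint or share no such entries.

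## 1 Introduction

MAP estimation is NP-hard in general, so it is useful to know which tractable relaxation gives the best lower bound. Kumar, Kolmogorov and Torr [4, 5] showed that the standard linear relaxation is better than two nonlinear alternatives. This paper gives a simpler, self-contained proof.

A random field has variables $v_0,\dots,v_{n-1}$, labels $0,\dots,h-1$, and a symmetric neighbourhood relation $\mathcal E$ on pairs of distinct variables. The MAP problem is to find a labelling $f$ that minimizes the energy

$$Q(f)=\sum_a\theta^1_{a;f(a)}+\sum_{(a,b)\in\mathcal E}\theta^2_{ab;f(a)f(b)}.$$

Each edge appears in both orientations, and $\theta^2_{ab;ij}=\theta^2_{ba;ji}$. This loses no generality, since the cost of an edge can be split equally between its orientations. In [4] the potentials are written as $\theta^2_{ab;ij}=w(a,b)\,d(i,j)$, with weights $w$ and a distance $d$. We need this form only in Theorem 5. Our examples all use the Potts distance, which is $1$ for different labels and $0$ for equal labels.

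### 1.1 Integer Programming Formulation

We abbreviate variable-label pairs as $\alpha=(a;i)$ and $\beta=(b;j)$. Let $P$ be the set of ordered pairs $(\alpha,\beta)$ with $(a,b)\in\mathcal E$. The *sign vector* $\mathbf s$ of a labelling $f$ has $s_{a;i}=1$ if $f(a)=i$, and $s_{a;i}=-1$ otherwise. For a vector $\mathbf x$ and a matrix $\mathbf X$, put

$$y_\alpha=\frac{1+x_\alpha}{2},\qquad \mu_{\alpha\beta}=\frac{1+x_\alpha+x_\beta+X_{\alpha\beta}}4,$$

$$e(\mathbf x,\mathbf X)=\sum_\alpha\theta^1_\alpha y_\alpha+\sum_P\theta^2_{\alpha\beta}\mu_{\alpha\beta}.$$

Then $Q(f)=e(\mathbf s,\mathbf s\mathbf s^\top)$, so MAP estimation minimizes this expression over sign vectors. Every relaxation below requires

$$\mathbf x\in[-1,1]^{nh},\qquad \sum_i x_{a;i}=2-h\quad\text{for all }a.\tag{1}$$

Equivalently, each $(y_{a;i})_i$ is a probability distribution. The matrix $\mathbf X$ is always required to be symmetric, with entries in $[-1,1]$.

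### 1.2 Linear Programming Relaxation

LP-S [1, 3, 9, 11] minimizes $e(\mathbf x,\mathbf X)$ subject to (1) and, for all $(a,b)\in\mathcal E$ and all labels,

$$\sum_jX_{ab;ij}=(2-h)\,x_{a;i},\qquad \mu_{ab;ij}\ge0.\tag{2}$$

### 1.3 Quadratic Programming Relaxation

Let $D_\alpha=\sum_{\beta:(\alpha,\beta)\in P}|\theta^2_{\alpha\beta}|$. Ravikumar and Lafferty [8] make the energy convex by adding $D_\alpha$ to the diagonal of the pairwise matrix and subtracting it from the unary potential. Thus QP-RL minimizes, subject to (1),

$$q(\mathbf x)=\sum_\alpha\theta^1_\alpha y_\alpha+\sum_P\theta^2_{\alpha\beta}y_\alpha y_\beta-\sum_\alpha D_\alpha y_\alpha(1-y_\alpha).\tag{3}$$

### 1.4 Second Order Cone Programming Relaxation

SOCP-MS [6, 7] minimizes $e(\mathbf x,\mathbf X)$ subject to (1) and the constraints $(x_\alpha\pm x_\beta)^2\le2\pm2X_{\alpha\beta}$ on $P$. We write these in terms of their *slacks*:

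$$\Delta^\varepsilon_{\alpha\beta}:=2+2\varepsilon X_{\alpha\beta}-(x_\alpha+\varepsilon x_\beta)^2\ \ge\ 0,\qquad(\alpha,\beta)\in P,\quad\varepsilon=\pm1.\tag{4}$$

## 2 Comparing Relaxations

We use the terminology of [4]. Relaxation A *dominates* B if its optimal value is at least that of B on every instance. It *strictly dominates* B if, in addition, its value is larger on some instance. The two are *equivalent* if their values always agree.

**Our Results:** Sections 3 and 4 prove the main result of [4] in full: LP-S strictly dominates SOCP-MS, which is equivalent to QP-RL. The proof also gives an exact formula for the gap between the LP-S and QP-RL objectives. Section 5 treats trees and cycles under the conditions stated there, and is not needed for the main result. Theorems are numbered as in [4].

The conference paper [4] only states its results, and proofs appear in the journal version [5]. As we recall them, those proofs derive the inequalities $|x_\alpha\pm x_\beta|\le1\pm X_{\alpha\beta}$, square them, and weaken the outcome to (4). They then compare the QP and SOCP objectives by cases on the sign of each potential. Here the variance formula (6) and the identity (7) replace these intermediate estimates and cases.

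Reading LP-S as a family of local distributions is standard, as is the validity of semidefinite constraints for true moments; see Wainwright and Jordan [12]. The authors of [4] point out that moment constraints give a route to their tree theorem, and (6) is the one-edge form of that idea. Watanabe et al. [13] recently derived closely related covariance bounds from the McCormick inequalities, and handled forests by matrix completion. These ideas compare feasible regions. We add identity (7), which lets the same slacks settle the comparison with QP-RL as well. No theorem on exactness over trees, duality or matrix completion is used.

## 3 LP-S vs. SOCP-MS

We first verify the probabilistic reading of LP-S. Fix a feasible point and an edge $(a,b)$. By (1) and (2), the table $(\mu_{ab;ij})_{i,j}$ is non-negative and has row sums

$$\tfrac14\big(h+hx_{a;i}+(2-h)+(2-h)x_{a;i}\big)=y_{a;i}.$$

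By symmetry its column sums are $y_{b;j}$. It is therefore a probability distribution on the labels of $v_a$ and $v_b$. Draw these two labels from it. For $\alpha=(a;i)$ and $\beta=(b;j)$, the resulting signs satisfy

$$\mathbb E\,s_\alpha=x_\alpha,\qquad\mathbb E\,s_\beta=x_\beta,\qquad\mathbb E\,s_\alpha s_\beta=X_{\alpha\beta},\tag{5}$$

where the last equality follows from $\mathbb E(1+s_\alpha)(1+s_\beta)=4\mu_{\alpha\beta}$.

**Theorem 1:** *LP-S strictly dominates SOCP-MS.*

**Proof:** At a feasible point of LP-S, (5) and $s_\alpha^2=s_\beta^2=1$ give

$$\Delta^\varepsilon_{\alpha\beta}=\operatorname{Var}(s_\alpha+\varepsilon s_\beta)\ge0.\tag{6}$$

So the point is feasible for SOCP-MS, which has the same objective.

For strictness, take two labels and one Potts edge with $w(a,b)=w(b,a)=\frac12$. Let the unary potentials be $(0,1)$ at $v_a$ and $(1,0)$ at $v_b$. Every labelling has energy at least $1$. By (5) the LP-S objective is an expected energy, so it is also at least $1$. Now set $\mathbf x_a=(1,-1)$, $\mathbf x_b=(0,0)$ and $X_{\alpha\beta}=-\frac12$ on $P$. Every slack is $1-\varepsilon\ge0$, and the objective is $y_{b;0}+\mu_{ab;01}+\mu_{ab;10}=\frac12+\frac38-\frac18=\frac34$. ∎

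## 4 QP-RL vs. SOCP-MS

The same slacks measure the difference between the two objectives. Let $\varepsilon_{\alpha\beta}$ be the sign of $\theta^2_{\alpha\beta}$, taken to be $1$ when the potential is zero.

**Theorem 2:** *QP-RL is equivalent to SOCP-MS.*

**Proof:** We have $4(\mu_{\alpha\beta}-y_\alpha y_\beta)=X_{\alpha\beta}-x_\alpha x_\beta$ and $4y_\alpha(1-y_\alpha)=1-x_\alpha^2$. Hence

$$\begin{aligned}e(\mathbf x,\mathbf X)-q(\mathbf x)&=\frac14\sum_P|\theta^2_{\alpha\beta}|\Big(\varepsilon_{\alpha\beta}(X_{\alpha\beta}-x_\alpha x_\beta)+1-x_\alpha^2\Big)\\&=\frac18\sum_P|\theta^2_{\alpha\beta}|\,\Delta^{\varepsilon_{\alpha\beta}}_{\alpha\beta},\end{aligned}\tag{7}$$

where the second line averages the terms for $(\alpha,\beta)$ and $(\beta,\alpha)$. Thus $e\ge q$ on the feasible region of SOCP-MS.

Conversely, let $\mathbf x$ satisfy (1). Make every slack in (7) zero by setting

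$$X_{\alpha\beta}=\varepsilon_{\alpha\beta}\Big(\tfrac12(x_\alpha+\varepsilon_{\alpha\beta}x_\beta)^2-1\Big)\quad\text{on }P.$$

These entries are symmetric and lie in $[-1,1]$. The other slack of each pair is non-negative, because $\Delta^{+1}_{\alpha\beta}+\Delta^{-1}_{\alpha\beta}=4-2x_\alpha^2-2x_\beta^2\ge0$. So we have a feasible point of SOCP-MS with $e=q(\mathbf x)$. ∎

This completes the proof of the main result. Combining (6) and (7) also shows exactly what QP-RL loses at any feasible point of LP-S:

$$e(\mathbf x,\mathbf X)-q(\mathbf x)=\frac18\sum_P|\theta^2_{\alpha\beta}|\operatorname{Var}(s_\alpha+\varepsilon_{\alpha\beta}s_\beta).$$

The additive bound of [4, 8] follows too. We state it for *independent rounding*, which gives each $v_a$ the label $i$ with probability $y_{a;i}$, independently of the other variables.

**Theorem 3:** *Let $S=\sum_P|\theta^2_{\alpha\beta}|$. For an optimal solution of any of the three relaxations, independent rounding has expected energy at most $\min_fQ(f)+S/4$. For each relaxation, equality can occur with $S>0$.*

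**Proof:** By (3), the expected energy is $q(\mathbf x)+\sum_\alpha D_\alpha y_\alpha(1-y_\alpha)\le q(\mathbf x)+S/4$. By (6) and (7), $q(\mathbf x)$ is at most the optimal value of the relaxation, and hence at most $\min_fQ(f)$.

For equality, remove the unary potentials from the example in Theorem 1. Then $S=2$ and $q=(y_{a;0}-y_{b;0})^2$, so the minimum energy and all three optimal values are $0$. The point $\mathbf x=\mathbf 0$, $X_{ab;ij}=(-1)^{i+j}$ is optimal, and rounding it gives expected energy $\frac12$. ∎

## 5 QP and SOCP Relaxations over Trees and Cycles

Following [4], consider relaxations that minimize $e(\mathbf x,\mathbf X)$ subject to (1), $X_{\alpha\alpha}=1$, and constraints

$$\mathbf x^\top\mathbf C^k\mathbf x\le\mathbf C^k\bullet\mathbf X,\qquad\mathbf C^k\succeq0,\quad k=1,\dots,n_C,\tag{8}$$

where $\bullet$ is the Frobenius product. If LP-S dominates such a relaxation, it also dominates any equivalent QP.

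**Notation:** Constraint $k$ *uses* $X_{\alpha\beta}$ if $C^k_{\alpha\beta}\ne0$. Its graph $G^k$ consists of the edges $(a,b)\in\mathcal E$ for which it uses some $X_{ab;ij}$. We call $X_{ab;ij}$ *auxiliary* if $a\ne b$ and $(a,b)\notin\mathcal E$. Auxiliary entries appear neither in the objective nor in $G^k$. In the constructions below, unspecified entries are $1$ on the diagonal and $0$ elsewhere.

**Theorem 4:** *Suppose the constraints (8) can be divided into groups so that the union of the graphs $G^k$ in each group is a forest, and no auxiliary entry is used by two groups. Then LP-S dominates the relaxation.*

In particular, this covers arbitrarily overlapping trees whose constraints use no auxiliary entries. The proof is the moment argument mentioned in Section 2.

**Proof:** Take a feasible point of LP-S and one group. Add isolated vertices so that its forest spans all variables, and root each component. Label each root $v_a$ according to $(y_{a;i})_i$. Give a child $v_b$ of a variable $v_a$ with label $i$ the label $j$ with probability $\mu_{ab;ij}/y_{a;i}$. By induction from the roots, all variables have the marginals $y$ and all forest edges have the marginals $\mu$.

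Hence $\mathbb E\,\mathbf s=\mathbf x$, and $\mathbf M=\mathbb E\,\mathbf s\mathbf s^\top$ agrees with $\mathbf X$ on the forest edges. Since $\mathbf M-\mathbf x\mathbf x^\top$ is a covariance matrix, $(\mathbf x,\mathbf M)$ satisfies (8).

The entries $M_{aa;ij}$ depend only on $(y_{a;i})_i$, so they are the same for all groups. Copy them into $\mathbf X$, and copy each used auxiliary entry from the one group that uses it. All constraints now hold, and the objective is unchanged. ∎

The statement in [4] has no condition on auxiliary entries, but some condition is necessary. Take the cycle $v_0v_1v_2v_3$ with two labels, the Potts distance and zero unary potentials. Give the edge $v_3v_0$ weight $-1$ and the other edges weight $1$. The point $\mathbf x=\mathbf 0$, $X_{ab;ij}=w(a,b)(-1)^{i+j}$ is feasible for LP-S and has objective $-2$.

For each $i\in\{0,1\}$, let $\alpha,\beta,\gamma,\delta$ denote $(0;i),(1;1-i),(2;i),(3;1-i)$, and impose

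$$\begin{aligned}(x_\alpha+2x_\beta+x_\gamma)^2&\le6+4X_{\alpha\beta}+4X_{\beta\gamma}+2X_{\alpha\gamma},\\(x_\gamma+2x_\delta-x_\alpha)^2&\le6+4X_{\gamma\delta}-4X_{\delta\alpha}-2X_{\alpha\gamma}.\end{aligned}$$

Each constraint has the form (8), and its graph is a path. Adding the two shows that $T_i:=X_{\alpha\beta}+X_{\beta\gamma}+X_{\gamma\delta}-X_{\delta\alpha}\ge-3$. By (1), the objective equals $2+(T_0+T_1)/2$, which is at least $-1$. So LP-S does not dominate this relaxation. The example adapts the classical cycle obstruction to semidefinite completion [2, 13].

For cycles we use a sign choice of the kind familiar from exactness proofs for semidefinite relaxations [10].

**Theorem 5:** *Let $\theta^2_{ab;ij}=w(a,b)\,d(i,j)$ with $d\ge0$. Suppose each $G^k$ is an even cycle whose weights are all positive or all negative. Then LP-S dominates the relaxation if either (i) distinct cycles are vertex-disjoint, or (ii) no auxiliary entry is used by constraints on two distinct cycles.*

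Condition (i) is our reading of "non-overlapping" in [4]. Under (ii), the cycles may share vertices and edges.

**Proof:** Take a feasible point of LP-S and put $\sigma_\alpha=\sqrt{1-x_\alpha^2}$. By (5) and the Cauchy–Schwarz inequality, $|X_{\alpha\beta}-x_\alpha x_\beta|\le\sigma_\alpha\sigma_\beta$ on $P$.

For each cycle, choose $\tau\in\{-1,1\}^n$ with $\tau_a\tau_b=-\operatorname{sign}w(a,b)$ on its edges. The signs alternate on a positive cycle and are constant on a negative one. Under (i), choose a single $\tau$ for all cycles. Set

$$z_{a;i}=\tau_a\sigma_{a;i},\qquad\mathbf Z=\mathbf x\mathbf x^\top+\mathbf z\mathbf z^\top.$$

The matrix $\mathbf Z$ is positive semidefinite with unit diagonal, so its entries lie in $[-1,1]$. The pair $(\mathbf x,\mathbf Z)$ satisfies (8) because $\mathbf z^\top\mathbf C^k\mathbf z\ge0$. On the edges of the cycle, $d\ge0$ gives

$$\theta^2_{\alpha\beta}Z_{\alpha\beta}=\theta^2_{\alpha\beta}x_\alpha x_\beta-|\theta^2_{\alpha\beta}|\sigma_\alpha\sigma_\beta\le\theta^2_{\alpha\beta}X_{\alpha\beta}.$$

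For each cycle, copy from its $\mathbf Z$ into $\mathbf X$ every entry that its constraints use. These assignments never conflict. Under (i) there is only one $\mathbf Z$. Under (ii), a shared entry belongs to a common edge or to a block $(a,a)$, and its value does not depend on the choice of $\tau$. The resulting point is feasible, and its objective is no larger than before. ∎

## 6 Discussion

The comparison of LP-S, QP-RL and SOCP-MS rests on the slacks (4). LP-S makes them variances, SOCP-MS asks only that they be non-negative, and QP-RL results from setting one slack in each pair to zero. The example after Theorem 4 shows that, for more general cone constraints, the graphs $G^k$ alone do not determine whether LP-S is dominant. It would be useful to know which patterns of shared auxiliary entries improve on LP-S at the lowest cost.

## References

[1] C. Chekuri, S. Khanna, J. Naor and L. Zosin. Approximation algorithms for the metric labeling problem via a new linear programming formulation. *SODA*, 2001.

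[2] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

[3] A. Koster, C. van Hoesel and A. Kolen. The partial constraint satisfaction problem: facets and lifting theorems. *Operations Research Letters*, 23, 1998.

[4] M. P. Kumar, V. Kolmogorov and P. H. S. Torr. An analysis of convex relaxations for MAP estimation. *NIPS*, 2007.

[5] M. P. Kumar, V. Kolmogorov and P. H. S. Torr. An analysis of convex relaxations for MAP estimation of discrete MRFs. *Journal of Machine Learning Research*, 10:71–106, 2009.

[6] M. P. Kumar, P. H. S. Torr and A. Zisserman. Solving Markov random fields using second order cone programming relaxations. *CVPR*, 2006.

[7] M. Muramatsu and T. Suzuki. A new second-order cone programming relaxation for max-cut problems. *Journal of the Operations Research Society of Japan*, 2003.

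[8] P. Ravikumar and J. Lafferty. Quadratic programming relaxations for metric labeling and Markov random field MAP estimation. *ICML*, 2006.

[9] M. I. Schlesinger. Syntactic analysis of two-dimensional visual signals in noisy conditions (in Russian). *Kibernetika*, 1976.

[10] S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM Journal on Optimization*, 24(4):1746–1778, 2014.

[11] M. J. Wainwright, T. S. Jaakkola and A. S. Willsky. MAP estimation via agreement on (hyper)trees: message-passing and linear programming. arXiv:cs/0508070, 2005.

[12] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1:1–305, 2008.

[13] H. Watanabe, T. Sato, K. Nakata and K. Kobayashi. Forest characterization of when SDP-RLT strengthens RLT for bilinear terms. arXiv:2610.27727, 2026.
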